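# Policy Gradient with Unbounded Scores: A Sharp Threshold at the Third Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient is known to find stationary points even when the policy class is only weakly smooth and its score is only square integrable. We show that the integrability of the score can decide something stronger: whether the method finds a *globally optimal* policy in polynomial time. We study power policies $\pi_\theta(a|s)\propto|\theta_{s,a}|^\kappa$, whose scores have bounded moments exactly up to order $\kappa$. The algorithm is single-sample, on-policy policy gradient with a constant baseline and small randomized learning rates. For $1<\kappa<3$, it solves every finite discounted MDP with exploring starts in polynomially many steps, without regularization, projection or preconditioning. For every $\kappa\ge3$, it needs $2^{\Omega(H^{1/4})}$ steps to reach constant accuracy on a two-action MDP with effective horizon $H$. Within this family, the method is therefore efficient if and only if the third moment of the score is unbounded. The threshold comes from traps created by sampling noise, whose mean duration becomes infinite at $\kappa=3$.

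## 1 Introduction

Analyses of policy gradient usually treat regularity of the score function as a resource: more smoothness and more moments give better bounds. Zhang, Erdogdu and Garg [ZEG21] asked how far this regularity can be lowered, and how good the resulting policies are. They replaced Lipschitz smoothness by Hölder conditions and a bounded score by an $L_2$ bound, and obtained rates of convergence to stationary points. For global optimality of the standard method they had to assume gradient domination (their Assumption 4). They left open both its relaxation and the trade-off between regularity and speed.

We ask whether regularity is desirable at all when the goal is a global optimum. There is reason for doubt, since softmax policies are very regular and can take exponential time with exact gradients [LWCC23]. Power policies were proposed as a remedy for the slowness of softmax [MXD+20]. Their exponent moves continuously from weak smoothness, through square-integrable scores, to scores with arbitrarily many moments, so they let us pose the question precisely.

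**Summary of Contributions.** We determine, for every continuously differentiable power policy, whether stochastic policy gradient with small learning rates is efficient.

1. If $1<\kappa<3$, the last iterate is $\epsilon$-optimal after polynomially many trajectories (Theorem 1). No gradient domination, ergodicity or Fisher non-degeneracy is assumed, and no constant depends on the path of the algorithm.
2. If $\kappa\ge3$, the same algorithm stays a constant away from optimality for $2^{\Omega(H^{1/4})}$ steps (Theorem 2). This includes the critical exponent.

Thus the policies with the better behaved gradient estimates are the ones that fail. We know of no earlier result that locates such a threshold.

We fix notation in §2 and describe the policies and the algorithm in §3. Examples and the mechanism behind the threshold are in §4, the results in §5, and earlier work in §6. All proofs are in the appendices.

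## 2 Background

### 2.1 Markov Decision Processes

We consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$, where $|\mathcal A|\ge2$. Rewards lie in $[-1,0]$, which is no restriction after an affine change. The discount factor is $\gamma$, the effective horizon is $H=1/(1-\gamma)$, and the initial distribution is $\rho$.

**Value Functions:** We write $V_\theta$, $Q_\theta$ and $A_\theta=Q_\theta-V_\theta$ for the value, action-value and advantage functions of $\pi_\theta$. The objective is $J(\theta)=\sum_s\rho(s)V_\theta(s)$. Optimal values are $V_*$ and $J_*$. A subscript $t$ means evaluation at the iterate $\theta_t$.

**Discounted Visitation:** Let $d_\theta(s)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P(s_i=s)$, for trajectories that start from $\rho$ and follow $\pi_\theta$.

**Assumption 1 (Exploring Starts).** $\rho_{\min}=\min_s\rho(s)>0$.

This is the usual assumption for global convergence in finite MDPs [AKLM21]. It gives $d_\theta(s)\ge\rho_{\min}/H$.

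## 3 Algorithms

### 3.1 Policy Class

For $\kappa>1$, the *power policy*, or escort policy [MXD+20], is
$$\pi_\theta(a|s)=\frac{|\theta_{s,a}|^\kappa}{\sum_b|\theta_{s,b}|^\kappa}.$$
Its score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$ is supported on the block $\theta_s$, where its $b$-th entry is $\kappa(\mathbf 1_{a=b}-\pi_\theta(b|s))/\theta_{s,b}$. The iterates below always satisfy $\|\theta_s\|\ge1$.

**Proposition 1 (Moments).** *For $j\ge1$, the moment $\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\psi_\theta(s,a)\|^j$ is bounded on $\{\|\theta_s\|\ge1\}$ if and only if $j\le\kappa$.*

### 3.2 Policy Gradient

**Algorithm 1.** Start from $\theta_{s,a}=|\mathcal A|^{-1/2}$. For $t=0,1,\dots$:

1. Draw $s_t\sim d_{\theta_t}$ and $a_t\sim\pi_{\theta_t}(\cdot|s_t)$, and an unbiased estimate $v_t\in[-2H,0]$ of $Q_{\theta_t}(s_t,a_t)$.
2. Set $\theta_{t+1}=\theta_t+h_t\,(v_t-H)\,\psi_{\theta_t}(s_t,a_t)$.

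Step 1 uses one trajectory [AKLM21, ZKZB20]. Stop at a $\mathrm{Geom}(1-\gamma)$ time to obtain $(s_t,a_t)$. Then continue for a $\mathrm{Geom}(1-\sqrt\gamma)$ time and sum the rewards with weights $\gamma^{i/2}$.

This is Algorithm 1 of [ZEG21] with batch size one and the constant baseline $H$. The baseline does not change the expected update.

### 3.3 Learning Rates

We fix $h>0$ and draw the $h_t$ uniformly from $[h/2,h]$, independently of everything else. The randomization ensures that, almost surely, no coordinate ever equals zero.

## 4 Applications

**Example 1 (Weakly Smooth Policies).** For $1<\kappa<2$, the gradients of $\pi_\theta$ and $J$ are Hölder continuous of order $\kappa-1$, and the Fisher information is unbounded.

**Example 2 (Square-Integrable Scores).** For $2\le\kappa<3$, the objective is smooth and the score is unbounded, but it satisfies the $L_2$ condition of [ZEG21]. The case $\kappa=2$ is the Hadamard parameterization [LCW23].

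**Example 3 (Higher Moments).** For $\kappa\ge3$, the score has a bounded third moment. For $\kappa=4$ the policy is a rational function of $\theta$.

In all three examples the score has a pole, so the uniform Hölder condition on the score in [ZEG21] does not hold. Our proofs do not use their results.

The following heuristic explains why Example 3 differs from the others. Let $x$ be the parameter of an action that currently looks bad, and put $\eta=\kappa Hh$. When another action is sampled, $|x|$ grows by about $\eta|x|^{\kappa-1}$. When the action itself is sampled, $x$ jumps by about $\eta/|x|$, towards zero and possibly across it. These effects balance at $|x|\approx\sqrt\eta$. From that scale the action can recover quickly if it later becomes good.

A jump may, however, land at $|x|=y\sqrt\eta$ with $y\ll1$, and $y$ is roughly uniform near zero. For $\kappa>2$, the return then takes $y^{2-\kappa}$ times longer than usual. The mean delay is governed by
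$$\int_0^1y^{2-\kappa}\,dy,$$
which is finite exactly when $\kappa<3$. If it diverges, an action that has looked bad for $t$ steps has a fair chance of being frozen for $t$ more. Along a chain of states these delays multiply.

## 5 Main Results

For $\epsilon,\delta\in(0,1)$, define the size parameter
$$P=\frac{|\mathcal A|H}{\rho_{\min}\,\epsilon\,\delta}\ \ge|\mathcal S|.$$

**Theorem 1.** *Let $1<\kappa<3$, and let $\varsigma<2$ be the midpoint of $(\kappa+1)/2$ and $\min(\kappa,2)$. There is $C=C(\kappa)$ with the following property. For every MDP satisfying Assumption 1 and every $h\le P^{-C}$, after $T=\lceil h^{-\varsigma}\rceil$ steps of Algorithm 1,*
$$\mathbb P\big(\|V_*-V_{\theta_T}\|_\infty\le\epsilon\big)\ge1-\delta .$$

**Theorem 2.** *Let $\kappa\ge3$. There is $C=C(\kappa)$ such that for every integer $n\ge C$ there is an MDP with*
$$|\mathcal A|=2,\qquad|\mathcal S|\le H\le20n^4,\qquad\rho_{\min}\ge n^{-C},$$
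*on which Algorithm 1 satisfies, for every $h\le n^{-C}$,*
$$\mathbb P\Big(J_*-J(\theta_t)\ge\tfrac16\ \text{ for all }t\le2^n\Big)\ge1-\frac Cn .$$

**Remarks:** The MDP in Theorem 2 does not depend on $h$. Every state is sampled with inverse-polynomial probability at every step, so the failure is not caused by poor coverage of states.

Call a policy class *efficient* if there is $C$ such that the following holds for all MDPs satisfying Assumption 1, all $\epsilon,\delta$ and all $h\le P^{-C}$. With probability at least $1-\delta$, some $t\le h^{-C}$ has $J_*-J(\theta_t)\le\epsilon$.

**Corollary 1.** *A power policy class with $\kappa>1$ is efficient if and only if the third moment of its score is unbounded.*

| Exponent | Gradient of $J$ | Second moment of score | Third moment | Worst-case trajectories |
|---|---|---|---|---|
| $1<\kappa<2$ | Hölder | unbounded | unbounded | $P^{O(1)}$ |
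| $2\le\kappa<3$ | Lipschitz | bounded | unbounded | $P^{O(1)}$ |
| $\kappa\ge3$ | Lipschitz | bounded | bounded | $2^{\Omega(H^{1/4})}$ |

## 6 Related Work

### 6.1 Optimization and Stochastic Approximation

Gradient descent can need exponential time to pass a sequence of saddle points [DJL+17], whereas added isotropic noise gives polynomial time [JGN+17]. Here no noise is added to the parameters, and the question is whether the sampling noise suffices.

Exponential delays caused by a method's memory of old gradients are known for follow-the-regularized-leader in potential games [APPS26]. The first stage of our lower bound exploits memory of this kind. The second stage is an instance of *aging*, familiar from trap models whose holding times have infinite mean [Bou92]. Our holding times are neither independent nor identically distributed, so we replace renewal theory with a martingale counting argument.

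### 6.2 Reinforcement Learning

Power policies were introduced in [MXD+20], and the case $\kappa=2$ was studied further in [LCW23]. Both analyses use exact gradients. Their rates depend on the smallest probability that optimal actions receive along the run. The lack of a stochastic guarantee for these policies is noted in [LTMM26].

Polynomial bounds for unpreconditioned methods are known with projection or a log-barrier [AKLM21, ZKOB21], and with a Tsallis regularizer coupled to the parameterization [LTMM26]. Theorem 1 uses none of these. Its proof does use the observation of [AKLM21] that tabular policy gradient improves the values of all states at once. That an optimistic baseline discourages commitment to an action was observed in [CTMR21].

The closest lower bound is [LWCC23], for softmax policies with exact gradients. We borrow its plan of a chain of states with increasing delays. Its bound is quantitatively larger than ours, but it does not address sampling noise, which is what separates Theorems 1 and 2.

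## 7 Discussion

For power policies, the low-regularity regime that motivated [ZEG21] is the only one in which small-step policy gradient is efficient. Requiring two bounded moments of the score leaves room for efficiency, and requiring three does not.

The results have limits. They concern tabular power policies, batch size one, one constant baseline, and learning rates below an inverse polynomial. We have not optimized the exponent $1/4$ or the degree of the polynomial, which in our proof diverges as $\kappa$ approaches $1$ or $3$.

We do not claim the criterion for arbitrary policy classes, although the role of the third moment is not a coincidence. Suppose an action probability $p(x)$ decreases to zero, and that its contribution $|p'|^3/p^2$ to the third moment is at most $M$. The analogue of the integral in §4 is $\int p/p'^2\,dx\ge M^{-1}\int dp/p=\infty$. It would be interesting to know for which classes this divergence implies a lower bound.

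---

Appendix A describes a single step of the algorithm. Appendices B and C prove the two theorems. Constants $c,C>0$ depend only on $\kappa$ and may change between lines. Expectations of increments are conditional on the past.

## A One-Step Dynamics

Let $Z=\sum_b|\theta_{s,b}|^\kappa$, so that $|\mathcal A|^{-\kappa/2}\|\theta_s\|^\kappa\le Z\le|\mathcal A|\,\|\theta_s\|^\kappa$.

*Proof of Proposition 1.* The score is $\kappa e_a/\theta_{s,a}$ minus a vector whose entries have size $\kappa|\theta_{s,b}|^{\kappa-1}/Z$. That vector is bounded on $\|\theta_s\|\ge1$. The first term has $j$-th moment $\kappa^j\sum_a|\theta_{s,a}|^{\kappa-j}/Z$, which is bounded exactly when $j\le\kappa$. $\square$

Put $\eta=\kappa Hh$ and $\omega=(h_t/h)(1-v_t/H)$. Given the past and $(s_t,a_t,v_t)$, the variable $\omega$ is uniform on $[\lambda/2,\lambda]$, where $\lambda=1-v_t/H\in[1,3]$.

Fix $(s,b)$ and write
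$$x=\theta_{s,b},\qquad p=\pi_\theta(b|s),\qquad u=|x|/\sqrt\eta .$$
A step with $s_t=s$ is a *visit*. Only visits change $x$, and at a visit
$$x'=x+\xi/x,\qquad\xi=\eta\omega\,(p-\mathbf 1_{a_t=b}).\tag{1}$$
Conditionally on a visit,
$$\mathbb E\xi=\frac{3\eta}{4H}\,p\,A_\theta(s,b),\qquad\mathbb E|\xi|\le6\eta p,\qquad\tfrac14\eta^2p(1-p)\le\mathbb E\xi^2\le9\eta^2p.\tag{2}$$
A visit with $a_t=b$ is a *jump*, and the new value of $u$ is its *landing*. By (1),
$$u'=\Big|u-\frac{\omega(1-p)}u\Big|\ \text{ at a jump},\qquad u'=u+\frac{\omega p}u\ \text{ at other visits}.\tag{3}$$

The variables $\xi$ sum to zero over $b$, so $\langle\theta_s,\Delta\theta_s\rangle=0$ and
$$\|\theta_s'\|^2=\|\theta_s\|^2+\|\Delta\theta_s\|^2\ge1.\tag{4}$$

We always take $\eta$ so small that $u\le2$ implies $p\le1/2$. Then (3) and the uniform law of $\omega$ give the following fact.

**(L)** *A jump can land in $[0,1/2]$ only from $u\le2$. From such $u$, the landing has conditional density at most $16$.*

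## B Theorem 1

Let $q=\min(\kappa,2)$. Since $1<\kappa<3$, we have $(\kappa+1)/2<\varsigma<q$. In this appendix $\lesssim$ hides factors $P^C$, with exponents independent of $h$ and of the number $r$ chosen below. Put $\epsilon_1=\epsilon/(8H)$.

### B.1 Near-Monotonicity

**Lemma 1.** *For $h\le P^{-C}$, we have $\mathbb E\max_{t\le T}\|\theta_{t,s}\|\le2$ for each $s$. With probability at least $1-\delta/2$, for all $s$ and all $t\le t'\le T$,*
$$V_{t'}(s)\ge V_t(s)-\epsilon_1,\qquad\|\theta_{t,s}\|^2\le2 .$$

*Proof.* The computation in Proposition 1 gives $\mathbb E\|\Delta\theta\|^q\lesssim\eta^q$. Hence
$$\mathbb E\sum_{t<T}\|\Delta\theta_t\|^q\lesssim h^{q-\varsigma}.\tag{5}$$
Both claims about norms follow from (4), (5) and $(\sum\|\Delta\theta_t\|^2)^{q/2}\le\sum\|\Delta\theta_t\|^q$.

On $1\le\|\theta_s\|\le2$, the Jacobian of $\theta_s\mapsto\pi_\theta(\cdot|s)$ is bounded and $(q-1)$-Hölder, with constants $\lesssim1$. By homogeneity, these bounds only improve at larger norms. Also $V=(I-\gamma P_\pi)^{-1}r_\pi$ has first and second derivatives $\lesssim1$ in $\pi$. By orthogonality, each step runs along a segment on which $\|\theta_s\|\ge1$. Therefore
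$$|\Delta V(s)-\langle\nabla V(s),\Delta\theta\rangle|\lesssim\|\Delta\theta\|^q .$$

For every $s'$, both $\nabla_{\theta_{s'}}V(s)$ and $\mathbb E\Delta\theta_{s'}$ are nonnegative multiples of $\sum_aQ(s',a)\nabla_{\theta_{s'}}\pi(a|s')$. So $\mathbb E\langle\nabla V(s),\Delta\theta\rangle\ge0$. It follows that $V_t(s)$ is the sum of a nondecreasing process, a martingale $M_t$, and remainders whose total expected size is $\lesssim h^{q-\varsigma}$.

For $1<q\le2$, martingales started at zero satisfy $\mathbb E\max_t|M_t|^q\le C\sum_t\mathbb E|\Delta M_t|^q$, by [vBE65] and Doob's inequality. Here the right side is $\lesssim h^{q-\varsigma}$. Markov's inequality and a union bound over $s$ finish the proof. $\square$

### B.2 Time Spent Near Zero

Let $\sigma$ be the minimum of $T$ and the first time at which some $\|\theta_s\|^2$ exceeds $2$. Before $\sigma$ we have $\eta^{\kappa/2}u^\kappa\lesssim p\lesssim\eta^{\kappa/2}u^\kappa$.

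**Lemma 2.** *For every coordinate and every $r\le1/8$,*
$$\mathbb E\,\#\{t<\sigma:u_t\le r\}\lesssim r^{(3-\kappa)/2}\,T.$$

*Proof.* Let $\beta=(\kappa-1)/2\in(0,1)$ and $\varphi(u)=u^{-\beta}\mathbf 1_{u\le r}$. Initially $\varphi=0$.

Suppose $u\le r$. A jump lands at $u'\ge1/(4u)-u>r$. Any other visit gives $u'\ge u(1+p/(2u^2))$. So every visit lowers $\varphi$ by at least
$$c\,u^{-\beta}\min(1,p/u^2)\gtrsim\min\big(1,\eta^{\kappa/2}u^{(\kappa-3)/2}\big)\ge\eta^{\kappa/2}.$$
A visit has probability at least $\rho_{\min}/H$, so $-\mathbb E\Delta\varphi\gtrsim\eta^{\kappa/2}$.

Suppose $u>r$. By (L), $\varphi$ can increase only through a jump from $u\le2$, which has probability $\lesssim\eta^{\kappa/2}$. Using (L) again,
$$\mathbb E\Delta\varphi\lesssim\eta^{\kappa/2}\int_0^ry^{-\beta}dy\lesssim\eta^{\kappa/2}r^{(3-\kappa)/2}.$$
Sum the two drift bounds over $t<\sigma$ and use $\varphi\ge0$. $\square$

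### B.3 Policy Improvement

*Proof of Theorem 1.* Let $K=\lceil H\log(2H/\epsilon)\rceil$, and consider $K$ consecutive windows of $\ell=\lfloor T/K\rfloor$ steps. Fix a window, a state $s$, and an optimal action $b$ at $s$.

While $t<\sigma$ and $A_t(s,b)\ge\epsilon_1$, equations (1) and (2) give
$$\mathbb E\Delta|x|\ge\operatorname{sgn}(x)\,\mathbb E\Delta x\gtrsim\eta|x|^{\kappa-1}\ge\eta^{(\kappa+1)/2}r^{\kappa-1}\mathbf 1_{u>r}.$$
Sum this from the start of the window until one of the two conditions fails or the window ends. Since $\mathbb E\max_t|x_t|\le2$, the expected number of these steps with $u>r$ is $\lesssim\eta^{-(\kappa+1)/2}r^{1-\kappa}$. Lemma 2 counts the steps with $u\le r$. By Markov's inequality,
$$\mathbb P\big(\sigma=T,\ A_t(s,b)\ge\epsilon_1\text{ throughout the window}\big)\lesssim r^{(3-\kappa)/2}+h^{\varsigma-(\kappa+1)/2}r^{1-\kappa}.$$

Choose $r=P^{-C_1}$ with $C_1$ large, and then $h\le P^{-C}$ with $C$ large, so that this probability is at most $\delta/(2K|\mathcal S|)$. With probability at least $1-\delta$, the event of Lemma 1 holds and every window contains, for every $s$, a time $t$ with $A_t(s,b)<\epsilon_1$. For a window from $t_0$ to $t_1$,
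$$V_{t_1}(s)\ge Q_t(s,b)-2\epsilon_1\ge Q_{t_0}(s,b)-3\epsilon_1\ge V_*(s)-\gamma\|V_*-V_{t_0}\|_\infty-3\epsilon_1 .$$
Iterating over the windows gives $\|V_*-V_T\|_\infty\le\gamma^KH+3H\epsilon_1+\epsilon_1\le\epsilon$. $\square$

## C Theorem 2

The MDP has two stages. The first delays progress while the noise is still negligible. This gives the states of the second stage time to reach $|x|\approx\sqrt\eta$, after which traps double the delay repeatedly.

Throughout, $\kappa\ge3$, $n$ is large, and $\eta\le n^{-C}$ for a sufficiently large $C$.

### C.1 The MDP

Set
$$m=n^3,\quad L=2n+2nm,\quad H=4(L+n),\quad\alpha=\frac1{2H},\quad\mu=\frac\alpha{100H},\quad p_0=\frac\alpha{10^4},$$
$$\nu=\frac{3n^3}{\alpha p_0^2},\qquad\bar w=2n\nu,\qquad u_*=\frac{n^4H\bar w}{p_0},\qquad\Lambda=n^2\bar w\,u_*^\kappa\,m^\kappa H .$$
These numbers and their inverses are at most $n^C$. Let $c_0=\gamma^n$ and $c_k=\gamma c_{k-1}-2\alpha$. For $k\le L$ we have $1\ge c_k\ge\gamma^{n+L}-2\alpha L\ge1/2$.

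A *cost* is a negated reward. There is an absorbing sink with no cost, and action $1$ never has a cost. The other states are as follows.

| State | Action 0 | Action 1 |
|---|---|---|
| lock $o_j$, $1\le j\le n$ | cost $\gamma^j$, go to the sink | go to $o_{j-1}$, where $o_0$ is the sink |
| level $k$, $1\le k\le L$ | cost $c_k$, go to the sink | go to level $k-1$, where level $0$ is $o_n$ |
| gate $g_k$, $1\le k\le n$ | cost $\alpha/8$, go to level $k$ | go to level $k-1$ with probability $\gamma$, else to the sink |

The distribution $\rho$ is proportional to weights equal to $\nu$ on gates, $\Lambda$ on levels above $2n$, and $1$ elsewhere. The levels above $2n$ form $2n$ consecutive *blocks* of $m$ levels each. The size bounds in Theorem 2 hold, and $V_*=0$. Every path has total cost at most $2$, so $\lambda\in[1,1.01]$.

Write $d_t(s)=\vartheta w_t(s)$, where $1/\vartheta$ is $H$ times the total weight. The *traffic* $w_t(s)$ equals the weight of $s$ plus $\gamma$ times the flow into $s$.

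Let $p(s)=\pi(1|s)$ and $W=-V$, and define the *gap* $G(s)=Q(s,1)-Q(s,0)$. Then $A(s,1)=(1-p(s))G(s)$, and
$$W(o_j)=\gamma^j\Big(1-\prod_{i\le j}p(o_i)\Big),\qquad G(k)=c_k-\gamma W(k-1),$$
$$W(k)=c_k-p(k)G(k),\qquad G(g_k)=\frac\alpha8+\gamma A(k,1).\tag{6}$$

Call level $k$ *closed* if $W(k)\ge c_k-\alpha$. Three facts follow from (6).

* If level $k-1$ is closed, then $G(k)\le-\alpha$ and $W(k)\ge c_k$. Hence all higher levels are closed.
* If level $k-1$ is closed and $p(k)\le3/4$, then $G(g_k)\le-\alpha/16$.
* If $p(k)\le\alpha$, then level $k$ is closed.

### C.2 Motion of a Single State

At a fixed state, $p,u,\xi$ and jumps refer to action $1$. Put
$$X=\theta_{s,1}^2,\qquad Y=\theta_{s,0}^2,\qquad D=X+Y,\qquad\Gamma=(D/\eta)^{\kappa/2}.$$
Then $\Gamma$ is nondecreasing, starts at $\Gamma_0=\eta^{-\kappa/2}$, and satisfies $p\asymp u^\kappa/\Gamma$. At a visit,
$$X'=X+2\xi+\xi^2/X,\qquad Y'=Y-2\xi+\xi^2/Y.\tag{7}$$
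If $p\le3/4$, then $Y\ge cD$. By (2),
$$G\le-\alpha/16\ \text{ and }\ p\le3/4\quad\Longrightarrow\quad\mathbb E\xi\le-\mu\eta p.\tag{8}$$

**Lemma 3.** *Start at a stopping time at which $u=y\le3$, and let $u^-$ be the value from which the next jump is made. The following hold whatever the gaps are.*

1. *Until a jump occurs or $u$ exceeds $3$, $\Gamma$ changes by at most a constant factor, and each visit lowers $u^{2-\kappa}$ by an amount in $[c/\Gamma,C/\Gamma]$. In particular, this stretch has at most $C\Gamma y^{2-\kappa}$ visits.*
2. *$\mathbb P(u^-\le r)\le2r^2$ for $r\le3$.*
3. *For $r\le0.09$, with probability at least $cr$ one of the next $40$ jumps lands in $[0,r]$.*

*Proof.* For $u\le4$ we have $p\le10^{-4}u^2$. So by (3), a visit without a jump increases $u^2$ by an amount in $[p,2.1p]$. It also decreases $Y$, so $D$ grows by at most $16\eta$ during the stretch. The decrease of $u^{2-\kappa}$ is of order $pu^{-\kappa}\asymp1/\Gamma$. This proves part 1.

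The jump probabilities $p$ accumulated while $u\le r$ sum to at most $2r^2$. This proves part 2.

For part 3, we first claim that
$$\mathbb P\big((u^-)^2\in[b,b+0.1]\big)\ge c\qquad\text{for all }b\in[y^2,9].\tag{9}$$
Set to zero at the next jump, $e^{2u^2}$ is a submartingale and $e^{u^2/3}$ is a supermartingale. By the first, $u^2$ reaches $[b,b+0.01]$ without a jump with probability at least $e^{-19}$. By the second, it then passes $b+0.1$ without a jump with probability at most $e^{-0.03}$. This proves (9).

Let $\omega'=\omega(1-p)$. It is uniform on an interval that contains $[0.51,0.99]$ and lies in $[0.49,1.01]$.

If $y^2>0.8$, use (9) with $b=y^2$. On that event the squared landing is
$$(u^-)^2-\omega'\big(2-\omega'/(u^-)^2\big)\le y^2-\tfrac14 .$$
So with probability at least $c$ we reach $y^2\le0.8$ within $33$ jumps. Now use (9) with $b=\max(y^2,0.7)$. From $(u^-)^2\in[0.7,0.9]$, the landing $|(u^-)^2-\omega'|/u^-$ is at most $r$ with probability at least $r$. $\square$

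**Lemma 4.** *The following event $\mathcal G$ has probability at least $1-1/n$. For every state and every $t\le2^{n+1}$, if the gap is at most $-\alpha/16$ at all times before $t$, then $p_t\le3/4$.*

*Proof.* Fix a state. Consider the first violation, and the last earlier time at which $X\le Y$. Such a time exists because $X=Y$ initially. At the violation, $X-Y\ge c$. We distinguish two cases by the value of $u$ at that earlier time.

*Case $u^2\ge9/\mu$.* While $u^2\ge9/\mu$ and the hypotheses of (8) hold, the increment of $X-Y$ at a visit has mean at most $-3\mu\eta p$, size at most $C\eta$, and second moment at most $C\eta^2p$. So $\exp(c\mu(X-Y)/\eta)$ is a supermartingale. A union bound over starting times bounds the probability of this case by $2^{n+1}e^{-c\mu/\eta}$.

*Case $u^2<9/\mu$.* One step leads to $X'>Y'\ge D/3$. By (3), it is a jump from $u^-\le2\sqrt{\eta/D}$. The previous jump landed at or below $u^-$, so by (L) it was made from $u\le2$.

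Number the jumps made from $u\le2$ by $i=0,1,\dots$. Each adds at least $\eta/20$ to $D$, by (7). So for some $i$, jump $i$ lands at or below $r_i=2(1/\eta+i/20)^{-1/2}$, and the next jump is made from $u^-\le r_i$. By (L) and Lemma 3(2), this has probability at most $\sum_i32r_i^3\le C\sqrt\eta$.

A union bound over the states completes the proof. $\square$

### C.3 The First Stage

Let $\mathcal S_0$ consist of the lock, the gates, and levels $1,\dots,n+1$. Define
$$T_1=\Big\lfloor\frac{\Gamma_0}{n^2\vartheta\bar wu_*^\kappa}\Big\rfloor\ge1,\qquad\tau_t=\frac{3\eta\vartheta}{4H}\,t,\qquad R_t(s)=\tau_1\sum_{i<t}w_i(s)A_i(s,1),$$
and put $e_t=1/p_0+(1+\tau_t)/n$. Let $\bar t$ be the minimum of $T_1$, $2^n$, and the first time at which some state in $\mathcal S_0$ has traffic above $\bar w$.

The next lemma says that until $\bar t$, each state remembers its cumulative advantage.

**Lemma 5.** *With probability at least $1-C/n$, the following hold for all $s\in\mathcal S_0$ and $t\le\bar t$.*

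1. *$R_t(s)\le e_t$.*
2. *If $R_t(s)<-e_t$, then $p_t(s)\le p_0$.*
3. *If $\tau_t\le1$ and $|R_t(s)|\le1/n$, then $p_t(s)\le3/4$.*

*Proof.* Fix $s$. For either of its two coordinates, while $u\ge u_*$, a visit gives $\mathbb E|\Delta u^{2-\kappa}|\le C/\Gamma_0$ by (1) and (2). Initially $u^{2-\kappa}\le C\sqrt\eta$. By Markov's inequality, $\min(X,Y)$ falls below $\eta u_*^2$ by time $\bar t$ with probability at most
$$Cu_*^{\kappa-2}\big(\sqrt\eta+\vartheta\bar wT_1/\Gamma_0\big)\le C/n^2 .$$
Stop the process at that event or at $\bar t$.

We have $p=g(X/D)$, where $g(\chi)=\chi^{\kappa/2}/(\chi^{\kappa/2}+(1-\chi)^{\kappa/2})$. Define
$$\Phi(\chi)=\int_{1/2}^\chi\frac{dy}{2g(y)},\qquad z=D\,\Phi(X/D).$$
Then $z_0=0$, and
$$\Phi\le\tfrac12,\qquad|\Phi|\le1/g,\qquad|\Phi''|\le C/(\chi g),\qquad1/g\le C(1+|\Phi|)/\chi .$$

Split the step (7) into the moves $(2\xi,-2\xi)$ and $(\xi^2/X,\xi^2/Y)$. Along both, $X$ and $Y$ stay within a factor $2$ of their starting values. The first move changes $z$ by $\xi/p+O(\xi^2/(pX))$. Along the second, both partial derivatives of $z$ are $O(1/p)$. Hence, at a visit,
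$$\Delta z=\frac\xi p+\mathrm{rem},\qquad\mathbb E\big(|\mathrm{rem}|+\Delta D\big)\le\frac{C\eta}{u_*^2},$$
$$\mathbb E\Big|\frac\xi p\Big|\le6\eta,\qquad\mathbb E\Big(\frac\xi p\Big)^2\le\frac{9\eta^2}p\le\frac{C\eta(D+|z|)}{u_*^2}.$$

By (2), the sum of the terms $\xi/p$ equals $R_t$ plus a martingale $M_t$. Let $b=\eta\vartheta\bar wt\le2H\bar w\tau_t$. Up to time $t$ we have $\mathbb E(D+|z|)\le1+Cb$, and so $\mathbb EM_t^2\le Cb(1+b)/u_*^2$. Doob's inequality gives
$$\mathbb E\max_{i\le t}\Big(|z_i-R_i|+\frac{D_i-1}{p_0}\Big)\le\frac{C(1+b)}{p_0u_*}\le\frac{C(1+\tau_t)}{n^4}.$$

Apply Markov's inequality on the ranges $\tau_t\le2^j$ for $j=0,\dots,n$, and take a union bound over these ranges and over $\mathcal S_0$. With probability at least $1-C/n$, for all $s\in\mathcal S_0$ and $t\le\bar t$,
$$|z_t-R_t|+(D_t-1)/p_0\le(1+\tau_t)/n .$$
Part 1 follows from $z\le D/2$. In part 2 we get $\Phi<-1/p_0$, so $p\le p_0$. In part 3 we get $\Phi\le3/n$, so $p\le3/4$. $\square$

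**Lemma 6.** *On $\mathcal G$ and the event of Lemma 5, level $n$ is closed at all times $t\le\min(T_1,2^n)$.*

*Proof.* Let $t_0=\lceil n^{-3}/\tau_1\rceil$, so that $\tau_{t_0}\in[n^{-3},2n^{-3}]$. Put $\tau_t^+=\max(\tau_t,n^{-3})$. The choice of $\nu$ gives $e_t\le\alpha p_0\nu\tau_t^+$. We prove by induction on $k\le n$ that level $k$ is closed for all $t\le\min(\bar t,2^kt_0)$.

*Inflow.* Let $I(k)$ be the traffic that enters level $k$ from level $k+1$ and, if $k<n$, from $g_{k+1}$. Suppose level $k$ is closed at all times before $t\le\bar t$. On $\mathcal G$, all higher levels and their gates then have $p\le3/4$ and gap at most $-\alpha/16$ at those times. Hence
$$w(2n+1)\le4\Lambda,\qquad w(n+1)\le4+(3/4)^n\,4\Lambda\le5 .$$
For $k<j\le n$ we have $w(j)\le1+2\nu+\frac34w(j+1)$, so $w(j)\le12\nu$.

Each state feeding $I(k)$ has $R_i\le-\frac\alpha{64}\tau_1\sum_{i'<i}w_{i'}$. By Lemma 5(2), it has $p\le p_0$ once $\tau_1\sum w$ exceeds $64e_t/\alpha$. A single step adds at most $1$ to $\tau_1\sum w$. Therefore
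$$\tau_1\sum_{i<t}I_i(k)\le13p_0\nu\tau_t+130e_t/\alpha\le143\,p_0\nu\tau_t^+ .\tag{10}$$

*Base case.* Suppose all lock states have $p\le3/4$ before time $t\le\min(\bar t,t_0)$. Then level $0$ is closed before $t$, since $(3/4)^n\le\alpha$. Moreover,
$$w(o_j)\le n+I(0)\prod_{i>j}p(o_i),\qquad|A(o_j,1)|\le\prod_{i<j}p(o_i).$$
By (10), $|R_t(o_j)|\le2n^{-2}+(3/4)^{n-1}n^C\le1/n$. Lemma 5(3) gives $p_t(o_j)\le3/4$. Induction on $t$ proves the case $k=0$.

*Inductive step.* Level $k$ is closed up to time $2^{k-1}t_0$ because level $k-1$ is. Let $2^{k-1}t_0<t\le\min(\bar t,2^kt_0)$, and suppose level $k$ is closed before $t$. Since $w(k)=1+I(k)+\gamma\nu(1-p(g_k))$ and $w(g_k)=\nu$, equation (6) gives
$$w(k)A(k,1)=(1+I(k))A(k,1)+w(g_k)A(g_k,1)-\frac{\alpha\nu}8\big(1-p(g_k)\big).$$
On $\mathcal G$, we have $p(g_k)\le3/4$ during the first $2^{k-1}t_0\ge t/2$ steps. Sum the identity, using $A(k,1)\le1$, (10), and Lemma 5(1) for the gate:
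$$R_t(k)+e_t\le\tau_t+143p_0\nu\tau_t+2e_t-\frac{\alpha\nu\tau_t}{64}\le\Big(146p_0-\frac\alpha{64}\Big)\nu\tau_t<0 .$$
By Lemma 5(2), $p_t(k)\le p_0\le\alpha$, so level $k$ is closed at $t$.

Thus level $n$ is closed up to and including $\bar t$. At that time $w(n+1)\le5$, so every state in $\mathcal S_0$ has traffic at most $n\nu+2n+5\le\bar w$. Hence $\bar t=\min(T_1,2^n)$. $\square$

### C.4 The Second Stage

**Lemma 7.** *Fix a block and an integer $T\in[T_1,2^n]$. Let $F$ be the event that the level just below the block is closed for all $t\le T$. Let $F'$ be the event that the top level of the block is closed for all $t\le2T$. Then $\mathbb P((\mathcal G\cap F)\setminus F')\le C/n^2$.*

*Proof.* Put $N=\vartheta\Lambda T$, so that $m^\kappa H\Gamma_0/2\le N\le2^n$. Let $K\ge1$ be $32$ times the upper constant in Lemma 3(1), and define
$$r(\Gamma)=\Big(\frac\Gamma{KN}\Big)^{1/(\kappa-2)},\qquad\Gamma_*=KNm^{2-\kappa}\ge2\Gamma_0 .$$
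Then $r(\Gamma_*)=1/m$. A *trap* is a landing at $u\le r(\Gamma)$, with $\Gamma$ evaluated after the jump.

Let $\sigma$ be the first time at which one of the following happens:

* the time is $T$;
* a state of the block lands in a trap;
* a state of the block has $\Gamma>\Gamma_*$;
* a state of the block has $p>3/4$, or the level below the block is not closed.

On $\mathcal G\cap F$ the last case does not occur. Before $\sigma$, (8) applies throughout the block.

Give each visit to the block before $\sigma$ the weight $\max(1,u)^{\kappa-3}\ge1$, and let $\Xi$ be the total weight. Steps 1–3 show that $\mathbb E\Xi\le CnN$. This is far below the $mN$ visits that the block expects by time $T$.

*Step 1: excursions above $u=3$.* Before $\sigma$, a visit gives $\mathbb E\Delta D\le C\eta p/u^2$ by (2) and (7). If $u>3$, or if $p'\le3/4$ after the visit, then $D'\le CD$. Since $u\le\sqrt{D/\eta}$,
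$$\mathbb E\big[\Delta\Gamma\,\mathbf 1_{\{u>3\text{ or }p'\le3/4\}}\big]\le C\frac\eta Du^{\kappa-2}\le C\sqrt\eta\,u^{\kappa-3}.\tag{11}$$

Let $f(u)=\int_0^u\log\big(1+\frac1{\mu y^2}\big)dy$. Then
$$f(u)\le\min\Big(\frac4{\sqrt\mu},\ 2+u\log\big(1+\tfrac1\mu\big)\Big),\qquad f'(u)\ge\frac1{1+\mu u^2},\qquad f''(u)=-\frac2{u(1+\mu u^2)} .$$
For $u>3$ we have $\Delta u=\xi/(\eta u)$ and $|\Delta u|\le u/2$. Taylor's formula, (2) and (8) give
$$\mathbb E\Delta f\le-\frac p{u^3}\cdot\frac{\mu u^2+c}{1+\mu u^2}\le-\frac{cp}{u^3}.$$
Together with (11) and $\eta\ll\mu$, this yields $\mathbb E\Delta(\Gamma f)\le-cu^{\kappa-3}$ at each visit. So an excursion above $3$ that starts at $(\Gamma,u)$ has expected weight at most $C\Gamma f(u)$. The initial excursions of the $m$ states contribute at most $Cm\Gamma_0/\sqrt\mu\le CN$.

*Step 2: counting trials.* A *trial* is a landing in $[0,3]$ by a state of the block, strictly before $\sigma$. Attach to it the current value $r=r(\Gamma)\le1/m$. Call it *successful* if one of the next $40$ jumps of that state lands in $[0,r]$, whether before or after $\sigma$. By Lemma 3(3), this has conditional probability at least $cr$.

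Since $\Gamma$ is nondecreasing, such a landing is a trap, and so it occurs at or after $\sigma$. Each state therefore has at most $40$ successful trials. At most one state lands at time $\sigma$. Any other state with a successful trial must land in $[0,1/m]$ within its next $40$ jumps after $\sigma$. By (L), this has probability at most $C/m$. So the expected number of successful trials is at most $C$, and
$$\mathbb E\sum_{\text{trials}}r\le C.\tag{12}$$

*Step 3: weight per trial.* A trial at $y$ is followed by the stretch of Lemma 3(1), of weight at most $C\Gamma y^{2-\kappa}$. Before the next trial there is then at most one excursion above $3$.

That excursion starts at $u\le\max(4,2/u^-)$, which has bounded expectation by Lemma 3(2). Unless $\sigma$ has been reached, $\Gamma$ has grown by at most a constant factor. By Step 1, the excursion has expected weight at most $C\Gamma\log(1/\mu)\le Cn\Gamma$.

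If $y>1/2$, the stretch has weight at most $C\Gamma$. If $y\le1/2$, then by (L) its jump was made from $u\le2$, and so ended the stretch of the preceding trial. We charge its weight to that preceding trial, with values $\Gamma$ and $r$. The landing is not a trap, so $y>r$, and $\Gamma$ has again changed by at most a constant factor. By (L), the expected charge is at most $C\Gamma\int_r^1y^{2-\kappa}dy$.

Since $\kappa\ge3$ and $\Gamma=KNr^{\kappa-2}$,
$$\Gamma\le KNr,\qquad\Gamma\int_r^1y^{2-\kappa}dy\le\Gamma r^{3-\kappa}\log\frac1r=KNr\log\frac1r\le CnNr .$$
So each trial accounts for expected weight at most $CnNr$. With (12) and Step 1, this gives $\mathbb E\Xi\le CnN$.

*Step 4: a trap occurs.* Each step visits the block with probability at least $m\vartheta\Lambda$. Hence $\mathbb E\Xi\ge mN\,\mathbb P(\sigma=T)$, and
$$\mathbb P(\sigma=T)\le Cn/m=C/n^2 .$$
By (11) and Markov's inequality, the probability that $\mathcal G\cap F$ holds and some $\Gamma$ exceeds $\Gamma_*$ at time $\sigma$ is at most $C\sqrt\eta\,\mathbb E\Xi/\Gamma_*\le1/n^2$. So on $\mathcal G\cap F$, outside probability $C/n^2$, some state lands in a trap before time $T$ with $r=r(\Gamma)\le1/m$.

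*Step 5: the trap lasts.* At that landing, $u^{2-\kappa}\ge KN/\Gamma$. By Lemma 3(1) and the choice of $K$, during the next $16N$ visits and until a jump occurs,
$$u^{2-\kappa}\ge\frac{KN}{2\Gamma},\qquad u\le2r,\qquad p\le\frac{Cr^\kappa}\Gamma\le\frac{Cr^2}N\le\alpha .$$
A jump during these visits has probability at most $Cr^2\le C/m^2$.

While $p\le\alpha$, the trapped level is closed. On $\mathcal G\cap F$, all higher levels then have $p\le3/4$, so the trapped level has traffic at most $4\Lambda$. The number of its visits up to time $2T$, at steps with such traffic, is dominated by a binomial variable of mean $8N$. By Chebyshev's inequality, it exceeds $16N$ with probability at most $1/N$.

Outside these events, the trapped level and all levels above it remain closed until time $2T$. $\square$

*Proof of Theorem 2.* By Lemmas 4–6, with probability at least $1-C/n$, the event $\mathcal G$ holds and level $2n$ is closed up to time $\min(T_1,2^n)$. Apply Lemma 7 to block $j$ with $T=2^{j-1}T_1$, for $j=1,2,\dots$, as long as $T<2^n$. At most $n$ applications are needed. So with probability at least $1-C/n$, the top level of block $n$ is closed for all $t\le2^n$.

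On this event, every level in the upper $n$ blocks has $W(k)\ge c_k\ge1/2$ at all these times. These levels carry at least a third of the mass of $\rho$. Since $J_*=0$, we obtain $J_*-J(\theta_t)\ge1/6$. $\square$

*Proof of Corollary 1.* By Proposition 1, the third moment is unbounded exactly when $\kappa<3$. In that case Theorem 1 gives efficiency.

For $\kappa\ge3$, take the MDP of Theorem 2 with $\epsilon=\delta=1/10$, so that $P\le n^C$. Choose $h=n^{-C'}$ with $C'$ large. Efficiency would give a $1/10$-optimal iterate within $n^{O(1)}$ steps with probability at least $9/10$. For large $n$ this contradicts Theorem 2. $\square$
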